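# Tight Overlap Bounds for Product Decompositions of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Overlapping decomposition explains a large Gaussian graphical model through small sub-models that may share variables. The explanation is readable only if each variable occurs in few sub-models. We determine the cost of limiting this overlap when the sub-models are multiplied, so that their positive semidefinite precision matrices add. Consider precision matrices with degree at most $d\ge3$ and eigenvalues in $[1,\kappa]$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\beta=2\log(1/\rho)/\log(d-1)$. For fixed $d$ and $\kappa$ with $\beta<1$, the best worst-case spectral error with overlap $m$ has order $m^{-\beta}/\log m$. Sub-models with at most $m$ variables attain this rate. Sub-models containing up to a fraction $\delta(m,d,\kappa)>0$ of all the variables cannot improve it. For $\beta<1/2$, the same holds for the normalized Frobenius error. We also treat well-conditioned, finite-range models on any class of bounded-degree networks, with any fixed number of variables per node. The least overlap that always permits an exact decomposition into sub-models of bounded size equals the asymptotic dimension of the class plus one. For planar networks this number is three.

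**Index Terms**—Gaussian graphical model, overlapping decomposition, lower bound, asymptotic dimension

## 1 Introduction

Gaussian graphical models describe conditional dependence in systems such as gene networks, climate fields and highway traffic. With hundreds of variables, a single graph is hard to read. A traffic operator would rather inspect several regional models, where a busy interchange may belong to more than one region.

Song, Han and Xie [1] propose such an overlapping decomposition. Their Constraint Greedy Subgraph Expansion (CGSE) algorithm grows Gaussian sub-models from seeds, and penalizes a variable for each sub-model that already contains it. In their experiments, allowing overlap gives better results than forbidding it. The penalty, however, caps the number of sub-models per variable, and their analysis does not say what the cap costs.

This raises a question about every algorithm of this kind: how accurately can a model be represented if each variable may be used only $m$ times? One might hope to compensate for a small overlap by enlarging the sub-models. We show that this works on low-dimensional networks and fails on general sparse graphs.

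To compare a collection of sub-models with the full model, we need a rule for assembling them. The output considered in [1] is a union of edge sets, and no joint distribution is specified. We use the product of the sub-models, with arbitrary local parameters. All our results concern this rule.

Our contributions are as follows, with $\beta$ as in the abstract and constants depending on $d$ and $\kappa$.

1) For every model with degree at most $d$ and eigenvalues in $[1,\kappa]$, we construct a decomposition with size and overlap at most $m$ and spectral error $O(m^{-\beta}/\log m)$.
2) For $\beta<1$, we prove a matching lower bound, including the logarithm. It holds even for sub-models containing a small constant fraction of the variables, where the fraction depends on $m$. For $\beta<1/2$, it also holds in the normalized Frobenius norm.
3) For well-conditioned, finite-range, vector-valued models on a class of bounded-degree networks, we identify the exact overlap needed by sub-models of bounded size. With overlap equal to the asymptotic dimension plus one, the error can be made zero. With less, the worst-case spectral error stays above a constant for every size bound.

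Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves the matching bounds for sparse graphs, Section 5 treats spatial networks, and Section 6 concludes.

## 2 Related Work

Ruan et al. [2] divide a temporal graphical model into disjoint groups. Mazumder and Hastie [3] show when the graphical lasso splits into disjoint components. Both have overlap one. The method of [1] permits larger overlap, but gives no bound relating overlap to accuracy.

Sums of positive semidefinite (PSD) blocks have mostly been studied through the size of the blocks, called the factor width [4]. Blocks of size two correspond to pairwise normalizable Gaussian models [5], and on a chordal graph the cliques always suffice [6]. Blekherman et al. [7] and Song and Parrilo [8] bound the gap between the PSD cone and its approximations by small blocks. Johnston et al. [9] give spectral conditions for small factor width. These approximation and spectral results concern general matrices and place no separate limit on overlap. Zheng et al. [10] analyze one particular overlap pattern, formed by the pairs of cells of a partition. We optimize over all patterns with a given overlap, and our hard instances are sparse and well conditioned.

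Closest to our lower bound in technique are the locally positive matrices built from graphs without short cycles. They appear in integrality gaps [11] and in recent lower bounds on factor width [12]. In [12] the girth exceeds the block size. Our blocks may have linear size, so we build a test matrix adapted to the decomposition and bound its nuclear norm by the overlap alone. The key estimate, Lemma 3, extends a classical factorization on trees [13] from one distinguished path per vertex to $m$ paths.

Several other ingredients are known. We use Chebyshev approximation as in [14], a high-degree perturbation to obtain a sum of squares as in [15], spherical functions on trees [16], and Ramanujan signings [17]. The construction in Section 5 is a variant of IMS localization [18]. Asymptotic dimension is known to govern a different kind of approximation, for operator algebras [19], [20]. We are not aware of an earlier characterization of it by PSD decompositions of single matrices.

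## 3 Problem Setup

### 3.1 Preliminary: Products of Sub-Models

A centered Gaussian model on a set $V$ of $p$ variables has density proportional to $\exp(-x^T\Omega x/2)$. Its graph joins distinct $i,j$ when $\Omega_{ij}\ne0$. For $d\ge3$ and $\kappa>1$, let $\mathcal P(d,\kappa)$ contain the matrices, of any dimension, with $I\preceq\Omega\preceq\kappa I$ whose graph has maximum degree at most $d$.

A *sub-model* is a set $S_b\subseteq V$ together with a PSD matrix $\Omega_b$ that vanishes outside $S_b\times S_b$. Multiplying the factors $\exp(-x^T\Omega_bx/2)$ gives the precision matrix $\sum_b\Omega_b$. Singular $\Omega_b$ are allowed, so products of Gaussian conditionals, such as Bayesian networks, are included.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. We use the inequalities $|\langle X,Y\rangle|\le\|X\|_*\|Y\|$ and $\|XY^T\|_*\le\|X\|_F\|Y\|_F$.

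### 3.2 Problem Definition

**Problem Definition.** *A decomposition is a finite family of sub-models $(S_b,\Omega_b)$. Its size is $\max_b|S_b|$, and its overlap is $\max_i|\{b:i\in S_b\}|$. Given $\Omega$ and bounds on size and overlap, we seek the smallest possible error*
$$E=\sum_b\Omega_b-\Omega .$$

Both the sets and the local matrices may depend on $\Omega$. A lower bound therefore applies to every estimator with this form of output, at every sample size.

Throughout Section 4, we put
$$D=d-1,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \beta=\frac{2\log(1/\rho)}{\log D},$$
so that $\rho^2=D^{-\beta}$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\kappa$ and may change between occurrences.

## 4 The Optimal Rate on Sparse Graphs

Section 4.1 gives the construction. Section 4.2 prepares three tools, which Section 4.3 uses to prove that the construction is optimal in order.

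### 4.1 Ball Decomposition

A column of a degree-$\ell$ polynomial in $\Omega$ is supported on a ball of radius $\ell$. We therefore look for a sum of squares of such polynomials that is close to $\Omega$. Write
$$\Omega=\frac{\kappa-1}{2}(zI-J),\qquad z=\frac{\kappa+1}{\kappa-1}=\frac{\rho+\rho^{-1}}2 .$$
Then $\|J\|\le1$, and $J$ has the same graph as $\Omega$. For $\ell\ge1$, let $T_{2\ell}$ be the Chebyshev polynomial of degree $2\ell$, and set
$$h(x)=z-x+\frac{1+T_{2\ell}(x)}{T_{2\ell}'(z)} .\tag{1}$$

This polynomial is nonnegative on $\mathbb R$. For $x\le z$, this follows from $1+T_{2\ell}=2T_\ell^2$. For $x>z$, convexity on $[1,\infty)$ gives $T_{2\ell}(x)\ge T_{2\ell}'(z)(x-z)$. Hence $h=q_1^2+q_2^2$ for real polynomials $q_1,q_2$ of degree at most $\ell$.

For each $b\in V$, let $S_b$ be the ball of radius $\ell$ about $b$, and let
$$\Omega_b=\frac{\kappa-1}{2}\sum_{a=1}^2q_a(J)\,e_be_b^T\,q_a(J).\tag{2}$$

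**Theorem 1.** *For every $m\ge2$, every $\Omega\in\mathcal P(d,\kappa)$ has a decomposition of size and overlap at most $m$ with*
$$\frac{\|E\|_F}{\sqrt p}\le\|E\|\le C\,\frac{m^{-\beta}}{\log m}.$$

**Proof.** The matrices in (2) are PSD, are supported on their balls, and sum to $(\kappa-1)h(J)/2$. A ball of radius $\ell$ has at most $3D^\ell$ vertices, which bounds both size and overlap. Moreover, $\|T_{2\ell}(J)\|\le1$ and
$$T_{2\ell}'(z)=2\ell\,\frac{\rho^{-2\ell}-\rho^{2\ell}}{\rho^{-1}-\rho}\ge2\ell\rho^{1-2\ell}.$$
Thus $\|E\|\le(\kappa-1)\rho^{2\ell-1}/(2\ell)$. For $m\ge3D$, take $\ell=\lfloor\log_D(m/3)\rfloor$. For smaller $m$, singleton sub-models summing to $I$ have error at most $\kappa$. □

### 4.2 Hard Graphs and Test Matrices

A *signed graph* has a sign $\pm1$ on each edge. The sign of a path is the product of its edge signs. If the girth exceeds $2r$, then every non-backtracking walk of length at most $r$ is the unique shortest path, or *geodesic*, between its endpoints.

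The first tool supplies graphs in which every small set is nearly a forest.

**Lemma 1.** *For every integer $H\ge1$ and every $\eta>0$, there is $\delta_0>0$ such that, for infinitely many $p$, some signed $d$-regular graph $G$ on $p$ vertices has the following properties.*

- *(a) Its girth exceeds $2H$.*
- *(b) Its signed adjacency matrix satisfies $\|A\|\le2\sqrt D$.*
- *(c) Whenever $|U|\le\delta_0p$, the induced graph $G[U]$ can be made a forest by deleting at most $\eta|U|$ edges.*

**Proof.** Fix $g>\max\{2H,4/\eta\}$. A uniformly random $d$-regular graph on $n$ vertices, with $n$ even, has girth at least $g$ with probability bounded away from zero as $n\to\infty$ [21]. Also, for some $\delta_1>0$, with probability tending to one, every set $U$ with $|U|\le\delta_1n$ has at least $(d-2-\eta/2)|U|$ outgoing edges [22, Theorem 4.16]. Such a set spans at most $(1+\eta/4)|U|$ edges. Choose a graph $G_0$ with both properties.

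If $|U|\le\delta_1n$ and a component $K$ of $G_0[U]$ contains a cycle, then $|K|\ge g$. Deleting at most $\eta|K|/4+1\le\eta|K|/2$ edges makes it a tree.

Let $G$ be the bipartite double cover of $G_0$. It satisfies (a). To obtain (c) with $\delta_0=\delta_1/2$, project $U$ to $G_0$, choose the edges to delete there, and delete both lifts of each.

By [17], every $d$-regular graph has a signing whose largest eigenvalue is at most $2\sqrt D$. A signed bipartite graph has a symmetric spectrum, which gives (b). □

The second tool is a covariance function that is valid on every forest of degree at most $d$. It is a multiple of a spherical function [16], and we include a short proof. For $D^{-1/2}<u<1$, put $\bar u=1/(Du)<u$ and define
$$\lambda(u)=Du+\frac1u,\qquad f(r)=\frac{u^{r+1}}{1-u^2}-\frac{\bar u^{\,r+1}}{1-\bar u^2}>0 .\tag{3}$$

**Lemma 2.** *We have $d\,f(1)=\lambda(u)f(0)$. Moreover, let $F$ be a finite signed forest of maximum degree at most $d$. Let $X_{ij}$ be $f(\operatorname{dist}_F(i,j))$ times the sign of the path from $i$ to $j$, or zero if there is no such path. Then $X\succeq0$.*

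**Proof.** Note that $\lambda(\bar u)=\lambda(u)$. For $t\in\{u,\bar u\}$ we have $(\lambda(u)t-dt^2)/(1-t^2)=1$. Subtracting these two identities proves the first claim.

Let $A_F$ be the signed adjacency matrix of $F$ and $\Lambda$ its diagonal degree matrix. The Gaussian Markov field on $F$ with unit variances and edge correlations $t(A_F)_{ij}$ has precision matrix
$$\frac{I-tA_F+t^2(\Lambda-I)}{1-t^2}.$$
Let $K_t$ be its covariance matrix multiplied by $t/(1-t^2)$. Then $X=K_u-K_{\bar u}$, and
$$K_t^{-1}=\lambda(u)I-A_F-t(dI-\Lambda).$$
Since $dI-\Lambda\succeq0$ and $u>\bar u$, we have $0\prec K_u^{-1}\preceq K_{\bar u}^{-1}$. Hence $K_u\succeq K_{\bar u}$. □

The third tool is the step at which the overlap enters. Let $W$ be a set of vertices in a signed graph. Suppose each $i\in W$ has a nonempty family $\mathcal M(i)$ of paths starting at $i$, closed under taking initial segments. Call $i,j\in W$ *linked* if their geodesic consists of a path in $\mathcal M(i)$ followed by the reverse of a path in $\mathcal M(j)$.

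**Lemma 3.** *Suppose the graph has maximum degree at most $d$ and no cycle of length at most $2r$. Suppose each $\mathcal M(i)$ contains at most $m_s$ paths of length $s$. Let $Y_r$ have the sign of the geodesic at each linked pair at distance $r$, and zero elsewhere. Then*
$$\|Y_r\|_*\le\sqrt d\,|W|\sum_{s=0}^r\sqrt{m_sm_{r-s}} .$$

**Proof.** Consider a geodesic $i=z_0,\dots,z_r=j$, and let $s$ be the largest index with $(z_0,\dots,z_s)\in\mathcal M(i)$. Because $\mathcal M(j)$ is closed under initial segments, the pair is linked exactly when $(z_r,\dots,z_s)\in\mathcal M(j)$. Sorting the linked pairs by $s$ gives $Y_r=\sum_{s=0}^rP_s$.

For $s<r$, define matrices $\Phi$ and $\Psi$, with rows indexed by $W$ and columns by directed edges $(v,v')$, as follows.

- Suppose a path of length $s+1$ starts at $i$, ends with $v,v'$, and is not in $\mathcal M(i)$, while its initial segment of length $s$ is in $\mathcal M(i)$. Then $\Phi_{i,(v,v')}$ is the sign of this path.
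- Suppose $\mathcal M(j)$ contains a path of length $r-s$ ending with $v',v$. Then $\Psi_{j,(v,v')}$ is the sign of its portion from $j$ to $v'$.

All other entries are zero. The girth assumption makes each of these paths unique.

Two such paths, glued along their common last edge, form a non-backtracking walk of length $r$ from $i$ to $j$. This walk is the unique geodesic, so $P_s=\Phi\Psi^T$. Each row of $\Phi$ has at most $dm_s$ nonzero entries, and each row of $\Psi$ has at most $m_{r-s}$. Therefore
$$\|P_s\|_*\le\|\Phi\|_F\|\Psi\|_F\le|W|\sqrt{d\,m_sm_{r-s}} .$$

Finally, each row of $P_r$ has at most $m_r$ nonzero entries, so $\|P_r\|_*\le\sqrt{|W|}\,\|P_r\|_F\le|W|\sqrt{m_r}$. Since $m_0\ge1$, summing over $s$ completes the proof. □

### 4.3 The Matching Lower Bound

We use the following assumptions.

- A1: $\beta<1$. Equivalently, $\kappa>\big((\sqrt D+1)/(\sqrt D-1)\big)^2$.
- A2: $\beta<1/2$. This is needed only for the Frobenius norm.

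Some assumption like A1 is necessary. If $\kappa\le1+2/\sqrt d$, every absolute off-diagonal row sum is at most $\sqrt d(\kappa-1)/2\le1$. The matrix is then diagonally dominant, and its edges and isolated vertices give an exact decomposition with overlap at most $d$.

**Theorem 2.** *Assume A1. For every $m\ge2$ there is $\delta=\delta(m,d,\kappa)>0$ such that, for infinitely many $p$, some $p\times p$ matrix $\Omega\in\mathcal P(d,\kappa)$ has the following property. Every decomposition with overlap at most $m$ and size at most $\delta p$ satisfies*
$$\|E\|\ge c\,\frac{m^{-\beta}}{\log m}.\tag{4}$$
*Under A2, every such decomposition also satisfies*
$$\frac{\|E\|_F}{\sqrt p}\ge c\,\frac{m^{-\beta}}{\log m}.\tag{5}$$

**Proof.** It suffices to treat $m\ge m_0$ for some $m_0(d,\kappa)\ge d$. Smaller $m$ follow from the case $m_0$ after decreasing $c$. Put
$$L=\log_Dm,\qquad u_0=\frac1{\rho\sqrt D}=D^{(\beta-1)/2},\qquad u=\Big(1+\frac1L\Big)u_0 .$$
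By A1, we can choose $m_0$ so that $u$ is bounded above by a constant smaller than one. Under A2 we arrange the same for $u^2\sqrt D$, which is possible because $u_0^2\sqrt D=D^{\beta-1/2}$. With $f$ as in (3), we have
$$f(0)\ge c,\qquad f(r)\le Cu^r,\qquad u\sqrt D\ge\rho^{-1}>1,\qquad (u\sqrt D)^{2L}\le e^2m^\beta .\tag{6}$$

*Step 1: The model.* Take $G$ and $A$ from Lemma 1. The parameters $H$ and $\eta$ will be chosen below in terms of $m$, $d$ and $\kappa$ only. Let $N_H=3D^H$, which bounds the size of a ball of radius $H$, and let $\delta=\delta_0/N_H$. Define
$$\Omega=c_0\big(\lambda(u_0)I-A\big),\qquad c_0=\frac{\kappa-1}{4\sqrt D}.$$
Since $\lambda(u_0)=2\sqrt D\,z$, Lemma 1(b) gives $\Omega\in\mathcal P(d,\kappa)$.

Let $Y$ be any matrix that agrees with $f(0)I+f(1)A$ on the diagonal and on the edges of $G$. By Lemma 2,
$$\langle Y,\Omega\rangle=-\psi p,\qquad \psi=c_0f(0)\big(\lambda(u)-\lambda(u_0)\big)\ge\frac cL .\tag{7}$$
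The last inequality holds because $\lambda$ is convex and $\lambda'(u_0)=D(1-\rho^2)>0$.

*Step 2: The test matrix.* Fix a decomposition with overlap at most $m$ and size at most $\delta p$. Write $\Omega'=\sum_b\Omega_b$, and note that $\sum_b|S_b|\le mp$.

Let $U_b$ be the set of vertices within distance $H$ of $S_b$. Then $|U_b|\le N_H|S_b|\le\delta_0p$. By Lemma 1(c), deleting at most $\eta N_H|S_b|$ edges from $G[U_b]$ leaves a forest $F_b$. Root each tree of $F_b$ at a vertex of degree at most one, so that no vertex has more than $D$ children.

Let $\mathcal M(i)$ consist of all paths of length at most one from $i$, together with the initial segments of the path from $i$ to its root in $F_b$, for each $b$ with $i\in S_b$. There are at most
$$m_s=\min\{m,2D^s\}$$
such paths of length $s$. Apply Lemma 3 in $G$ with $W=V$, and set $Y=\sum_{r=0}^Hf(r)Y_r$. Here $Y_0=I$ and $Y_1=A$, so (7) applies. Lemma 3 and (6) give
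$$\|Y\|_*\le Cp\Big(\sum_{s\ge0}u^s\sqrt{m_s}\Big)^2\le Cp\,(u\sqrt D)^{2L}\le Cp\,m^\beta .\tag{8}$$
For the middle inequality, the terms $u^s\min\{\sqrt m,D^{s/2}\}$ increase geometrically up to $s=L$ and decrease geometrically afterwards.

*Step 3: Comparison with a PSD matrix on each block.* Let $X^b$ be the matrix of Lemma 2 for $F_b$, restricted to $S_b\times S_b$. Let $Z^b$ retain only its entries at $F_b$-distance greater than $H$. Call a pair in $S_b\times S_b$ *broken* if its distance in $G$ is at most $H$ and its geodesic uses an edge deleted in forming $F_b$.

By Lemma 1(a), any path of length at most $H$ in $F_b$ is a geodesic of $G$. There are thus three cases for a pair in $S_b\times S_b$.

- If its distance in $G$ exceeds $H$, then $Y$ vanishes there and $X^b$ equals $Z^b$.
- If its distance is at most $H$ and it is not broken, its geodesic lies in $F_b$. The pair is linked through its lowest common ancestor. Hence $Y$ equals $X^b$ there, and $Z^b$ vanishes.
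- If it is broken, then $X^b$ equals $Z^b$ there, and the entry of $Y$ has magnitude at most $C$.

Consequently,
$$Y=X^b-Z^b+B^b\quad\text{on }S_b\times S_b,\tag{9}$$
where $B^b$ is supported on broken pairs and has entries of magnitude at most $C$. A deleted edge breaks at most $N_H^2$ ordered pairs, so $B^b$ has at most $\eta N_H^3|S_b|$ nonzero entries. Since $X^b$ and $\Omega_b$ are PSD, (7) and (9) give
$$\langle Y,E\rangle\ge\psi p-\sum_b\big|\langle Z^b-B^b,\Omega_b\rangle\big| .\tag{10}$$

*Step 4: The spectral norm.* We may assume $\|E\|\le1$, since otherwise (4) holds. Then $0\preceq\Omega_b\preceq\Omega'\preceq(\kappa+1)I$.

Apply Lemma 3 in the forest $F_b$ with $W=S_b$, using only the paths toward the roots. Here $m_s=1$, and all pairs in the same tree are linked. Thus $\|Z^b\|_*\le C|S_b|\sum_{r>H}(r+1)u^r$. Also, $\|B^b\|_*$ is at most the sum of the magnitudes of its entries. The sum in (10) is therefore at most
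$$Cmp\Big(\sum_{r>H}(r+1)u^r+\eta N_H^3\Big).$$
Choose $H$ large, and then $\eta$ small, so that this is at most $\psi p/2$. Then $\|Y\|_*\|E\|\ge\psi p/2$, and (4) follows from (7) and (8).

*Step 5: The Frobenius norm.* Assume A2. We may also assume $\|E\|_F\le\sqrt p$. Inner products of PSD matrices are nonnegative, so
$$\sum_b\|\Omega_b\|_F^2\le\|\Omega'\|_F^2\le(\kappa+1)^2p .$$

In $F_b$, a vertex at distance $r$ from $i$ and no deeper than $i$ is reached by moving up and then moving down at most $r/2$ steps. There are at most $2D^{r/2}$ such vertices. Hence $S_b$ contains at most $4D^{r/2}|S_b|$ ordered pairs at $F_b$-distance $r$.

Now modify $Y$. At distances $r\ge2$, keep an entry only if its pair lies, unbroken, in some block. Equations (7), (9) and (10) remain valid, with the same bounds on $B^b$. At most $\min\{2D^r,4mD^{r/2}\}\,p$ entries remain at distance $r$, so
$$\|Y\|_F^2\le Cp\sum_{r\ge0}u^{2r}\min\{D^r,mD^{r/2}\}\le Cp\,(u\sqrt D)^{4L}\le Cp\,m^{2\beta}.\tag{11}$$
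Here the terms increase geometrically up to $r=2L$, and then decrease with ratio $u^2\sqrt D$.

By the Cauchy–Schwarz inequality and the same pair count, the sum in (10) is at most
$$Cp\sqrt m\,\Big(\sum_{r>H}(u^2\sqrt D)^r+\eta N_H^3\Big)^{1/2}.$$
Choose $H$ and $\eta$ so that this, too, is at most $\psi p/2$. Then $\|Y\|_F\|E\|_F\ge\psi p/2$, and (5) follows from (7) and (11). □

Under A1, Theorems 1 and 2 show that a small worst-case spectral error $\varepsilon$, with sub-models of size $o(p)$, requires and is attained by an overlap of order
$$\big(\varepsilon\log(1/\varepsilon)\big)^{-1/\beta}.$$
For $d=10$ and $\kappa=100$, the exponent $1/\beta$ is about $5.5$. For large $\kappa$ it is asymptotic to $\sqrt\kappa\,\log(d-1)/4$.

This limits what can be obtained by improving CGSE. In [1], a variable already in $o$ subgraphs has fitness at most $e^{-\gamma o}$, and it joins another subgraph only if its fitness is at least $\epsilon_f$. The seeds are disjoint, and merging does not increase overlap. The overlap is therefore at most $1+\lfloor\gamma^{-1}\ln(1/\epsilon_f)\rfloor$, which is $24$ at the default values $\gamma=\epsilon_f=0.1$.

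On the models of Theorem 2, any procedure with this penalty must either return a subgraph with more than $\delta p$ variables or incur the error (4) in the product of its sub-models. Better seeds, better local estimates and more observations cannot remove this error.

## 5 Dealing with Spatial Networks

The hard graphs above are expanders, whereas a highway system is close to planar. We now determine when geometry allows a fixed overlap to suffice.

Let $\mathcal G$ be a class of finite graphs of uniformly bounded degree, whose vertices we call *stations*. An *$(N,r,\kappa)$-model* on $G\in\mathcal G$ has $N$ variables at each station. Its precision matrix has eigenvalues in $[1,\kappa]$ and vanishes between stations at distance greater than $r$. In the traffic data of [1], each station has two variables, one for each ramp.

An *$(s,m,R)$-cover* of $G$ is a family of sets of at most $R$ stations such that every ball of radius $s$ lies in one of the sets and no station lies in more than $m$ of them. The *asymptotic dimension* $\operatorname{asdim}\mathcal G$ is the least $n$ with the following property: for each $s$ there is $R$ such that every $G\in\mathcal G$ has an $(s,n+1,R)$-cover. It is infinite if there is no such $n$.

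The standard definition bounds diameters instead of cardinalities [23]. The two versions agree here. Bounded diameter gives bounded cardinality because the degrees are bounded. Conversely, each set can be replaced by its connected components, because balls are connected.

**Theorem 3.** *Let $\mathcal G$ have bounded degree, and let $m\ge1$.*

- *(a) If $m\ge\operatorname{asdim}\mathcal G+1$, then for all $N,r,\kappa$ there is $R$ such that every $(N,r,\kappa)$-model on a graph in $\mathcal G$ has a decomposition with overlap at most $m$, size at most $R$, and $E=0$.*
- *(b) If $m\le\operatorname{asdim}\mathcal G$, then there are $N,r,\kappa$ with the following property. For every $R$, some $(N,r,\kappa)$-model on a graph in $\mathcal G$ has $\|E\|>1$ for all decompositions with overlap at most $m$ and size at most $R$.*

**Proof.** (a) We may assume $r\ge1$. Let $\Delta\ge1$ bound the number of nonzero entries in a row of any such model. Choose an integer $s$ with $s^2\ge2mr^2\kappa\sqrt\Delta$, and take an $(s,m,R_0)$-cover $\{Q_b\}$ with $R_0$ independent of $G$.

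For each station $i$, define vectors indexed by $b$:
$$h_b(i)=\min\{s,\operatorname{dist}(i,V(G)\setminus Q_b)\},\qquad \chi(i)=\frac{h(i)}{\|h(i)\|_2},$$
where the distance to the empty set is infinite. The cover property gives $\|h(i)\|_2\ge s$. If $\operatorname{dist}(i,j)\le r$, then $h(i)-h(j)$ has at most $2m$ nonzero entries, each of magnitude at most $r$. Therefore
$$0\le1-\chi(i)^T\chi(j)\le\frac{\|h(i)-h(j)\|_2^2}{2\|h(i)\|_2\|h(j)\|_2}\le\frac{mr^2}{s^2}\le\frac1{2\kappa\sqrt\Delta}.\tag{12}$$

Form $\widetilde\Omega$ by dividing each nonzero entry of $\Omega$ between stations $i$ and $j$ by $\chi(i)^T\chi(j)$. By (12), each entry changes by a relative amount of at most $1/(\kappa\sqrt\Delta)$. Every row of $\Omega$ has $\ell_1$ norm at most $\kappa\sqrt\Delta$. Hence $\|\widetilde\Omega-\Omega\|\le1$, and $\widetilde\Omega\succeq0$.

Let $C_b$ be the diagonal matrix with entry $\chi_b(i)$ at every variable of station $i$. The matrices $\Omega_b=C_b\widetilde\Omega C_b$ are PSD, are supported on the variables of $Q_b$, and sum to $\Omega$. This proves (a) with $R=NR_0$.

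(b) By assumption, there is $s$ such that, for every $R$, some $G\in\mathcal G$ has no $(s,m,R)$-cover. We construct a model on $G$ for which an accurate decomposition would produce such a cover.

Let $k$ bound the number of stations in a ball of radius $s$ throughout $\mathcal G$, and put $N=(m+1)k$. Choose an $N\times k$ matrix $W$ with orthonormal columns in which any $k$ rows are linearly independent. Orthonormalizing the columns of a Vandermonde matrix gives one. Let $\sigma>0$ be the least singular value among its $k\times k$ submatrices.

Write $B(j)$ for the ball of radius $s$ about $j$. At each station $i$, assign distinct columns $w_{i,j}$ of $W$ to the stations $j\in B(i)$. Let $v_j$ be the vector that equals $w_{i,j}$ at each station $i\in B(j)$ and is zero elsewhere. These vectors are pairwise orthogonal, and $1\le\|v_j\|_2^2\le k$. Define
$$P=\sum_j\frac{v_jv_j^T}{\|v_j\|_2^2},\qquad\Omega=I+MP,\qquad M=\frac{3k^2N}{\sigma^2}.$$
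Since $P$ is an orthogonal projection, $\Omega$ is an $(N,2s,M+1)$-model. Its parameters do not depend on $G$ or $R$.

Suppose $\Omega'=\sum_b\Omega_b$ has overlap at most $m$, size at most $R$, and $\|\Omega'-\Omega\|\le1$. Let the *core* of $S_b$ be the set of stations with fewer than $k$ of their variables outside $S_b$. Each core has at most $R$ stations. No station lies in $m+1$ cores. Otherwise the corresponding blocks would together miss fewer than $N$ of its variables, and some variable would lie in all $m+1$ blocks. Since $G$ has no $(s,m,R)$-cover, some ball $B(j)$ lies in no core.

Write $\Omega'=\sum_yyy^T$, where each vector $y$ is supported in one block. For each $y$, put
$$y^\perp=(I-P)y,\qquad a(y)=\frac{v_j^Ty}{\|v_j\|_2^2}.$$
There is a station $i\in B(j)$ at which at least $k$ coordinates of $y$ vanish. At that station, $Py$ is a linear combination of columns of $W$ in which $w_{i,j}$ has coefficient $a(y)$. On the vanishing coordinates, $y^\perp=-Py$. Writing $y_i^\perp$ for the part of $y^\perp$ at station $i$, we obtain
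$$\sigma^2a(y)^2\le\sum_{i\in B(j)}\|y_i^\perp\|_2^2 .\tag{13}$$

Now sum (13) over $y$. On the left,
$$\sum_ya(y)^2=\frac{v_j^T\Omega'v_j}{\|v_j\|_2^4}\ge\frac Mk .$$
On the right we obtain a sum of at most $kN$ diagonal entries of $(I-P)\Omega'(I-P)$, and this matrix has norm at most $2$. Thus $\sigma^2M/k\le2kN$, contradicting the choice of $M$. □

Every proper minor-closed class has asymptotic dimension at most two [24], and the class of $n$-dimensional grids has asymptotic dimension $n$ [23], [24]. This gives the following consequence.

**Corollary 1.** *In the sense of Theorem 3, overlap three suffices for every bounded-degree class of planar networks, and overlap two fails for square grids. For $n$-dimensional grids, the least sufficient overlap is $n+1$.*

In particular, every matrix in $\mathcal P(d,\kappa)$ with a planar graph has an exact decomposition with overlap at most three and size depending only on $d$ and $\kappa$. The negative statements use several variables per station and a range greater than one. In those examples it is the network of stations that is a grid, and the graph on the variables need not be planar.

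## 6 Conclusion and Future Work

We studied how much overlap a product of Gaussian sub-models needs. On general sparse graphs with $\beta<1$, the optimal worst-case spectral error has order $m^{-\beta}/\log m$. Enlarging the sub-models from $m$ variables to a small constant fraction of all variables does not change this order. On bounded-degree networks of finite asymptotic dimension, a fixed overlap gives exact decompositions of well-conditioned, finite-range models, and we determined its least value.

Several questions remain. We have not determined the Frobenius rate for $1/2\le\beta<1$, and our lower bound makes no claim for $\beta\ge1$. We also do not know whether overlap three is necessary when the graph on the variables is itself planar. Finally, our bounds concern the assembled precision matrix. The overlap needed only to recover the edge set from separately fitted sub-models is a different problem.

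## References

[1] G. Song, L. Han, and K. Xie, "Overlapping decomposition for Gaussian graphical modeling," *IEEE Trans. Knowl. Data Eng.*, 2015, doi:10.1109/TKDE.2015.2407358.

[2] N. Ruan, R. Jin, V. E. Lee, and K. Huang, "A sparsification approach for temporal graphical model decomposition," in *Proc. IEEE Int. Conf. Data Mining*, 2009.

[3] R. Mazumder and T. Hastie, "Exact covariance thresholding into connected components for large-scale graphical lasso," *J. Mach. Learn. Res.*, vol. 13, 2012.

[4] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, vol. 405, 2005.

[5] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[6] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra Appl.*, vol. 107, 1988.

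[7] G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun, "Sparse PSD approximation of the PSD cone," arXiv:2002.02988, 2020.

[8] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," arXiv:2105.02080, 2021.

[9] N. Johnston, S. Moein, R. Pereira, and S. Plosker, "Absolutely k-incoherent quantum states and spectral inequalities for factor width of a matrix," arXiv:2205.05110, 2022.

[10] Y. Zheng, A. Sootla, and A. Papachristodoulou, "Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization," arXiv:1909.11076, 2019.

[11] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *Proc. ACM Symp. Theory Comput.*, 2009.

[12] "Factor widths and compositions of DOC maps," arXiv:2612.34631, 2026.

[13] M. Bożejko and M. A. Picardello, "Weakly amenable groups and amalgamated products," *Proc. Amer. Math. Soc.*, vol. 117, 1993.

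[14] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[15] J. B. Lasserre and T. Netzer, "SOS approximations of nonnegative polynomials via simple high degree perturbations," *Math. Z.*, vol. 256, 2007.

[16] A. Figà-Talamanca and C. Nebbia, *Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees*. Cambridge Univ. Press, 1991.

[17] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. Math.*, vol. 182, 2015.

[18] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[19] W. Winter and J. Zacharias, "The nuclear dimension of C\*-algebras," *Adv. Math.*, vol. 224, 2010.

[20] K. Li, H.-C. Liao, and W. Winter, "The diagonal dimension of sub-C\*-algebras," arXiv preprint, 2023.

[21] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1999.

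[22] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[23] G. Bell and A. Dranishnikov, "Asymptotic dimension," *Topology Appl.*, vol. 155, 2008.

[24] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, and A. Scott, "Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces," *J. Eur. Math. Soc.*, vol. 26, 2024.
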